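# Classification of the cones admitting a penalized natural residual function with bilinear penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the proper cones that carry a bilinear product whose penalized natural residual is a complementarity function and dominates the distance to feasibility. If the product must also detect complementarity, these are exactly the symmetric cones rescaled along the center of their Jordan algebra, subject to a hidden Minkowski condition on a Gram matrix. If, instead, all level sets must be bounded for every monotone, strictly feasible problem, they are exactly the symmetric cones and the circular cones of half-aperture less than $\pi/4$. No homogeneity or smoothness of the cone is assumed. In particular, a published level-set theorem for circular cones fails for every half-aperture greater than $\pi/4$.

**Keywords** Circular cone · Symmetric cone · Complementarity function · Level sets · Hidden Minkowski matrix

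## 1 Motivation and introduction

Let $K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed and solid), with dual cone $K^*$. Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for $x$ such that $(x,F(x))$ belongs to
$$\mathcal C:=\{(a,b)\in K\times K^*\mid\langle a,b\rangle=0\}.$$
With $\Pi$ denoting metric projection, put
$$x_+=\Pi_K(x),\quad x_-=\Pi_{K^*}(-x),\quad y^+=\Pi_{K^*}(y),\quad y^-=\Pi_K(-y).$$
The natural residual $\phi_{\rm NR}(x,y)=x-(x-y)_+$ vanishes exactly on $\mathcal C$, but its level sets can be unbounded for monotone, strictly feasible problems. One remedy is to choose a bilinear product $\bullet:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ and $p>0$, and to use
$$\phi_p(x,y)=\phi_{\rm NR}(x,y)+p\,(x_+\bullet y^+).\tag{1}$$

Such penalties were used by Chen, Chen and Kanzow [2] on the orthant and by Kum and Lim [8] on symmetric cones. Here *symmetric* means homogeneous and self-dual for the given inner product. Miao, Guo, Qi and Chen [9] went beyond this class. On the circular cone $\mathcal L_\theta=\{(x_1,x_2)\mid\|x_2\|\le x_1\tan\theta\}$ they introduced
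$$x\bullet y=\big(\langle x,y\rangle,\ \max\{\tan^2\theta,1\}\,x_1y_2+\max\{\cot^2\theta,1\}\,y_1x_2\big).\tag{2}$$
Their Theorem 3.2, Lemma 3.2, Theorem 3.1 and Theorem 4.1 assert, respectively, the following properties.

- **(P1)** $\phi_p$ is a C-function, that is, its zero set is $\mathcal C$.
- **(P2)** $\|\phi_p(x,y)\|\ge\max\{\|x_-\|,\|y^-\|\}$ for all $x,y$.
- **(P3)** For $x\in K$ and $y\in K^*$, $x\bullet y=0$ if and only if $\langle x,y\rangle=0$.
- **(P4)** All sets $\{x\mid\|\phi_p(x,F(x))\|\le\alpha\}$ are bounded whenever $F$ is monotone and $F(\bar x)\in\operatorname{int}K^*$ for some $\bar x\in\operatorname{int}K$.

The authors of [9] hoped that their construction would extend to other nonsymmetric cones. We ask: *on which cones does any such product exist?*

We answer this completely. Theorem 3.1 describes the cones with a product satisfying (P1)–(P3). The indecomposable ones arise from an irreducible symmetric cone by stretching its axis, just as $\mathcal L_\theta$ arises from the second-order cone. Theorem 4.1 shows that, among nonsymmetric cones, only circular cones with $\theta<\pi/4$ allow (P1), (P2) and (P4). For $\theta>\pi/4$ we give an affine counterexample to [9, Theorem 4.1].

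The closest earlier results are the constructions in [8,9]. Bilinear complementarity relations on general cones are studied in [4], whose link with the automorphism group we use. Every homogeneous cone has a natural bilinear description of complementarity [7], but our results show that homogeneity is not enough here. Characterizations of symmetric cones by order-reversing maps [6,16] determine a cone up to linear isomorphism. Since (1) involves projections, we must also determine the inner product, and this is where circular cones appear.

## 2 Preliminaries

By Moreau's decomposition, $x=x_+-x_-$ and $y=y^+-y^-$, with $(x_+,x_-),(y^-,y^+)\in\mathcal C$. Hence also $\phi_{\rm NR}(x,y)=y-(x-y)_-$. We recall that $\operatorname{int}K\cap\operatorname{int}K^*\neq\emptyset$.

A linear map $R$ is a *Z-transformation* on $K$ if $\langle Ra,b\rangle\le0$ on $\mathcal C$. Then $R^T$ is one on $K^*$. We call $R$ *positive stable* if all its eigenvalues have positive real part. Let $\mathfrak g=\mathfrak g(K)$ be the Lie algebra of the automorphism group of $K$, and let $\mathcal G$ be the identity component of that group.

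**Lemma 2.1** ([4,14]) *A linear map $X$ lies in $\mathfrak g$ if and only if $\langle Xa,b\rangle=0$ on $\mathcal C$. If $R$ is a Z-transformation on $K$, the least real part of its eigenvalues is an eigenvalue with an eigenvector in $K$. If $R$ is also positive stable, then $R^{-1}K\subset K$.*

An *M-matrix* will mean a positive stable matrix with nonpositive off-diagonal entries. Given this sign pattern, positive stability is equivalent to the existence of a positive vector with positive image [1]. A symmetric positive definite matrix $\Gamma$ is *hidden Minkowski* if $M\Gamma$ is an M-matrix for some M-matrix $M$; see [11].

The next two facts are classical.

**Lemma 2.2** (a) *If $X\in\mathfrak g$ and $Xx\in-K$ for some $x\in\operatorname{int}K$, then $\operatorname{tr}X\le0$.*

(b) *If $K$ is homogeneous and $\mathfrak g$ acts irreducibly, then $K$ is self-dual for some inner product.*

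*Proof* (a) The function $\varphi(x)=\int_{K^*}e^{-\langle x,y\rangle}dy$ satisfies $\varphi(e^{tX}x)=e^{-t\operatorname{tr}X}\varphi(x)$. Differentiate at $t=0$.

(b) By irreducibility, $\mathfrak g$ is the sum of a semisimple ideal and its center, which is a copy of $\mathbb R$ or $\mathbb C$. Thus it is the Lie algebra of a completely reducible algebraic group. By Mostow's theorem [10], it is closed under adjoints for some inner product. For that inner product, the interiors of $K$ and of its dual are both $\mathcal G$-orbits. They meet, so they coincide. □

We use the theory of Euclidean Jordan algebras from [3]. Every symmetric cone is the cone of squares of a Jordan product $\circ$ whose multiplication operators $L(v)$ are self-adjoint. The algebra is a sum of simple ideals $V_1,\dots,V_m$ with units $e_1,\dots,e_m$. Its unit is $e=\sum e_i$, and its *center* is $\mathcal Z=\operatorname{span}\{e_i\}$. Every element of $\mathfrak g$ has the form $L(v)+D$ with $D$ a derivation, so that $D$ is skew-adjoint and $De=0$.

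Two elements of the cone are orthogonal exactly when their Jordan product vanishes, and they then share a Jordan frame. The primitive idempotents of a simple algebra form a connected spanning set. The simple algebras are:

- $\mathbb R$;
- the algebras of second-order cones of dimension at least three;
- ${\rm Herm}_r(\mathbb F)$, with $r\ge3$ and $\mathbb F=\mathbb R,\mathbb C,\mathbb H$;
- the Albert algebra.

## 3 C-functions with a bilinear penalty

**Definition 3.1** A bilinear product is *admissible* for $K$ if it satisfies (P1)–(P3).

Since $\phi_p(tx,ty)=t\phi_{tp}(x,y)$ for $t>0$, none of these three properties depends on $p$. We first determine the linear type of a cone with an admissible product, and then its inner product.

### 3.1 The linear type of the cone

The sufficiency part of the next lemma is essentially the argument of [9, Lemma 3.2].

**Lemma 3.1** *Property (P2) holds if and only if*
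$$\langle a\bullet y,b\rangle\le0\quad\text{and}\quad\langle x\bullet b,a\rangle\le0\qquad\text{for all }(a,b)\in\mathcal C,\ x\in K,\ y\in K^*.\tag{3}$$

*Proof* For $t>0$, as $\varepsilon\downarrow0$,
$$\phi_{t/\varepsilon}(a-b,\varepsilon y)\to-b+t\,a\bullet y,\qquad \phi_{t/\varepsilon}(\varepsilon x,b-a)\to-a+t\,x\bullet b.$$
Under (P2), these limits have norms at least $\|b\|$ and $\|a\|$. Squaring and letting $t\downarrow0$ gives (3).

Conversely, (3) and the two expressions for $\phi_{\rm NR}$ give $\langle\phi_p(x,y),x_-\rangle\le-\|x_-\|^2$ and $\langle\phi_p(x,y),y^-\rangle\le-\|y^-\|^2$. □

Define linear maps $X_z$ and $R_x$ by
$$\langle X_zx,y\rangle=\langle R_xz,y\rangle=\langle x\bullet y,z\rangle.$$
For an admissible product, $X_z\in\mathfrak g$ by Lemma 2.1, and (3) reads
$$X_ba\in-K,\qquad X_a^Tb\in-K^*\qquad\text{for }(a,b)\in\mathcal C.\tag{4}$$

**Lemma 3.2** *Let $\bullet$ be admissible. For $x\in\operatorname{int}K$, the map $R_x$ is a positive stable Z-transformation on $K$. For $y\in\operatorname{int}K^*$, the map $x\mapsto x\bullet y$ is positive stable.*

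*Proof* By (3), $R_x$ is a Z-transformation. Let $\mu$ be the least real part of its eigenvalues. Lemma 2.1 gives $y\in K^*\setminus\{0\}$ with $x\bullet y=R_x^Ty=\mu y$. Since $\langle x,y\rangle>0$, (P3) gives $\mu\ne0$.

If $\mu<0$, rescale $x$ so that $p\mu=-1$, and shrink $y$ so that $x-y\in K$. Then $\phi_p(x,y)=y-y=0$, contrary to (P1). The last assertion follows by exchanging $K$ and $K^*$ and reversing the product. □

**Proposition 3.1** *If $K$ has an admissible product, then $K=K_1\oplus\dots\oplus K_m$, where each $V_i=\operatorname{span}K_i$ is $\mathfrak g$-invariant and $K_i$ is the cone of squares of a simple Euclidean Jordan product on $V_i$. The sum need not be orthogonal.*

*Proof* By Lemma 3.2, $\mathfrak gx=\mathbb R^n$ for every $x\in\operatorname{int}K$. Thus the $\mathcal G$-orbits in $\operatorname{int}K$ are open, and $\mathcal G$ is transitive there. Below, "invariant" refers to $\mathcal G$.

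*Step 1. An invariant subspace $U$ with $U\cap K=\{0\}$ is zero.* We use a standard barycenter argument (compare [15]). For $x\in\operatorname{int}K$, let $\beta(x)\in\operatorname{int}K$ be the barycenter of the compact set $(x+U)\cap K$. The map $\beta$ commutes with $\mathcal G$ and fixes $\beta(x)$, so it is the identity. It is also constant on these slices. Hence $U=\{0\}$.

*Step 2. Every minimal nonzero invariant face $E$ is a direct summand.* Put $W=\operatorname{span}E$ and $\chi(z)=\operatorname{tr}(X_z|_W)$.

Suppose that $a\notin E$ spans an exposed ray $K\cap b^\perp$, where $b\in K^*$. The projection $\bar b$ of $b$ onto $W$ is interior to the dual cone $E^*\subset W$. By (4), $(X_a|_W)^T\bar b\in-E^*$. Lemma 2.2(a), applied to $E^*$, gives $\chi(a)\le0$.

On the other hand, take $x\in\operatorname{int}K$ and $z=R_x^{-1}x\in K$. The group $e^{t(X_z-I)}$ fixes $x$, so it preserves the convex body $K\cap(x-K)$ and is bounded. All eigenvalues of $X_z$ therefore have real part one. Thus $\chi(z)=\dim W>0$.

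Consequently, the closed convex cone generated by the exposed rays outside $E$ is not $K$. Being invariant, it misses $\operatorname{int}K$. The smallest face $E'$ containing it is therefore proper and invariant.

A proper cone is the closed conic hull of its exposed rays [13, Corollary 18.7.1], and $E+E'$ is closed because $K$ is pointed. Hence $K=E+E'$. In particular $E\not\subset E'$, so $E\cap E'=\{0\}$ by minimality. Step 1, applied to $W\cap\operatorname{span}E'$, gives $K=E\oplus E'$.

*Step 3.* Any invariant face $E_0\supset E$ splits as $E\oplus(E_0\cap E')$. By induction, $K$ is a direct sum of minimal nonzero invariant faces $K_i$, and $\mathcal G$ is transitive on each relative interior $\operatorname{ri}K_i$.

A nonzero invariant subspace of $V_i$ meets $K_i\setminus\{0\}$ by Step 1. It meets $\operatorname{ri}K_i$ by minimality, and so equals $V_i$. Lemma 2.2(b) now provides the Jordan product, which is simple by irreducibility. □

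### 3.2 The inner product

In this subsection $\bullet$ is admissible. Choose Jordan products as in Proposition 3.1. We may replace any one of them by its transport under an automorphism of $K_i$.

Write $z_i$ for the $V_i$-component of $z$. Let $(\cdot,\cdot)$ be the trace inner product of $\bigoplus V_i$, and let $\#$ denote the corresponding adjoint. Define $G$ and $Y_w\in\mathfrak g$ by
$$\langle x,y\rangle=(Gx,y),\qquad Y_{Gz}=X_z^\#.$$
Then $K^*=G^{-1}K$.

**Lemma 3.3** *Statements (a)–(c) hold for $X$, and also with $Y$ in place of $X$.*

(a) *The map $z\mapsto X_ze$ is a positive stable Z-transformation on $K$.*

(b) *If $a\in K$ and $c$ is a primitive idempotent with $(a,c)=0$, then $X_a^\#c\in-\mathbb R_+c$. In particular, for $a\in K_j$ and $i\neq j$, $X_a$ is a nonpositive scalar on $V_i$.*

(c) *For each $i$, there is $z\in K_i$ with $X_ze_i=e_i$.*

*Moreover,*
$$X_{z_i}^\#-Y_{(Gz)_i}\ \text{ is a scalar on }V_i\quad\text{for every }z\in\mathbb R^n.\tag{5}$$

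*Proof* By (4), both $X_a^\#b$ and $Y_a^\#b$ lie in $-K$ whenever $a,b\in K$ and $(a,b)=0$. Together with Lemma 3.2 and the identity $(Y_we,x)=(x\bullet G^{-1}e,w)$, this proves (a).

In (b), $-X_a^\#c$ lies in $K$. It is trace-orthogonal to $e-c$ because $X_a^\#\in\mathfrak g$, so it is a multiple of $c$. The scalar assertion follows from connectedness of the primitive idempotents of $V_i$, and it implies (5).

By (a), some $z\in K$ satisfies $X_ze=e$. By (b), $X_{z_i}e_i=\lambda e_i$ with $\lambda\ge1$, which gives (c). The same arguments apply to $Y$. □

**Proposition 3.2** *The Jordan products can be chosen so that, for each $i$ and some $\gamma_i>0$,*
$$X_{e_i}e_i\in\mathbb Re_i,\qquad (Gz)_i\in\gamma_iz_i+\mathbb Re_i\quad\text{for all }z\in\mathbb R^n.\tag{6}$$

*Proof* Statement (6) for an index $i$ depends only on the product chosen on $V_i$. We therefore fix $i$ and restrict all operators $X_z,Y_w$ to $V_i$. The case $V_i=\mathbb R$ is trivial.

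*Case 1: $V_i$ has rank two.* By simultaneous diagonalization, there is a $\langle\cdot,\cdot\rangle$-orthogonal basis $f_0,\dots,f_\nu$ of $V_i$, with $\nu\ge2$, in which $K_i$ is the standard second-order cone. Use the corresponding Jordan product. Then $e_i=f_0$, $\#$ is transposition, and $(Gf_k)_i=g_kf_k$ with $g_k>0$. In this case, subscripts $0,1,k,l$ refer to this basis.

Let $J=\operatorname{diag}(\epsilon_k)=\operatorname{diag}(1,-1,\dots,-1)$, $q(x,y)=x^TJy$ and $q(x)=q(x,x)$. For $z\in V_i$, write $X_z=\sigma(z)I+W_z$, where $W_z^\#=-JW_zJ$. If $a$ lies on the boundary of $K_i$, Lemma 3.3(b), applied to the ray of $Ja$, gives
$$\sigma(a)a-W_aa\in-\mathbb R_+a.\tag{7}$$

Thus the quadratic map $Q(z)=W_zz$ is radial on $\{q=0\}$, and $q$ divides $z_0Q_1-z_1Q_0$. Set $z_0=0$ and note that $z_1$ is coprime to $z_1^2+\dots+z_\nu^2$. It follows that $Q_0-z_0\lambda(z)$ is a constant multiple of $q$ for some linear form $\lambda$. Hence $Q(z)-\lambda(z)z$ vanishes on $\{q=0\}$ and equals $q(z)u$ for a fixed vector $u$. Since $q(Q(z),z)=0$, we obtain
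$$W_zz=q(z)u-q(u,z)z.\tag{8}$$
Here $u\ne0$. Otherwise (7) would give $\sigma\le0$ on $K_i$, whereas $\sigma(z)=1$ for the vector in Lemma 3.3(c).

Define $W'_w$ and $u'$ from $Y$ in the same way. By (5), $W_{f_l}=-g_lJW'_{f_l}J$. Comparing the $(k,l)$ entries by means of (8) gives
$$u_k=-\epsilon_k\epsilon_lg_lu'_k\qquad(k\ne l).$$
For $k\ge1$, the choices $l=0$ and $l\notin\{0,k\}$ yield $u_k=u'_k=0$. Taking $k=0$ then yields $u'_0\neq0$ and $g_1=\dots=g_\nu$. Also $W_{f_0}f_0=0$ by (8).

Finally, let $z\in V_j$ with $j\neq i$, and put $w=(Gz)_i$. By (5), $W'_w=0$. The zeroth coordinate of $W'_ww$ is $-u'_0\sum_{k\ge1}w_k^2$, so $w\in\mathbb Rf_0$. This proves (6).

*Case 2: $V_i={\rm Herm}_r(\mathbb F)$ with $r\ge3$.* Let $\mathbb F_0$ be the center of $\mathbb F$. For $z\in V_i$, write $X_zx=\Phi(z)x+x\Phi(z)^*$, where the matrix $\Phi(z)$ depends real-linearly on $z$. A matrix induces a scalar operator in this way exactly when it lies in $\mathbb F_0I$.

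Let $c=\xi\xi^*$ be a primitive idempotent. By Lemma 3.3(b), $\Phi(c)^*$ preserves every $\mathbb F$-line in $\xi^\perp$. This space has dimension at least two, so
$$(I-c)\Phi(c)=\kappa(c)(I-c),\qquad\kappa(c)\in\mathbb F_0,\quad\operatorname{Re}\kappa(c)\le0.$$
Take a Jordan frame $\{c_k\}$ containing $c$, and put $s=\sum\kappa(c_k)$. Then $c\Phi(I)=c\Phi(c)+(s-\kappa(c))c$, whence
$$\Phi(c)=c\Phi(I)-sc+\kappa(c)I.\tag{9}$$
Thus $s$ is determined by any one member of the frame. As $r\geq3$, any two primitive idempotents are orthogonal to a common third. Hence $s$ is the same for all frames.

By linearity, $\Phi(z)=zU+\kappa(z)I$, where $U=\Phi(I)-sI$ and $\kappa:V_i\to\mathbb F_0$ is real-linear with $\operatorname{Re}\kappa\le0$ on $K_i$. By Lemma 3.3(c), $zU+U^*z$ is positive definite for some $z$. Therefore $U$ is invertible, and taking real traces shows that $U^*\ne-U$.

Let $U'$ be the corresponding matrix for $Y$. By (5),
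$$(Gz)_i=(U^*z_i+\ell(z)I)\,U'^{-1}\tag{10}$$
for a real-linear map $\ell:\mathbb R^n\to\mathbb F_0$. Put $C=U'^{-1}U^{-1}$. Since $(U^*)^{-1}(Gz)_iU^{-1}$ is Hermitian, the map $\Psi(z)=zC-C^*z$ on $V_i$ vanishes on $V_i\cap\ker\ell$. Its real rank is thus at most $\dim_{\mathbb R}\mathbb F_0$.

Suppose that $t=\xi^*C\eta\ne0$ for some orthonormal $\xi,\eta$. On $\mathbb R\xi\oplus\{\xi,\eta\}^\perp$, the real-linear map
$$\zeta\mapsto\Psi(\xi\zeta^*+\zeta\xi^*)\eta=\xi(\zeta^*C\eta)+\zeta t$$
is injective. This contradicts the rank bound. So $C$ preserves every line, and $C=\gamma I$ with $\gamma\in\mathbb F_0$. Moreover $\gamma$ is real, since otherwise $\Psi$ would be injective. Now (10) becomes
$$(Gz)_i=\gamma U^*z_iU+\gamma\ell(z)U.$$

We claim that $U=\omega h$, with $h$ Hermitian and $\omega\in\mathbb F_0$ of modulus one. If $\ell\ne0$, this holds because $\ell(z)U$ is Hermitian. If $\ell=0$, self-adjointness of $G$ gives $U^*zU=UzU^*$ on $V_i$. Then $U^{-1}U^*$ is a central scalar of modulus one. For $\mathbb F=\mathbb C$, take its square root to obtain $\omega$. For $\mathbb F=\mathbb R,\mathbb H$, the scalar is $1$ because $U^*\ne-U$.

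Consequently $(Gz)_i\in\gamma hz_ih+\mathbb Rh$. If $\xi,\eta$ are orthonormal eigenvectors of $h$ with eigenvalues $\lambda,\lambda'$, then $z=\xi\eta^*+\eta\xi^*$ gives $0<(Gz,z)=2\gamma\lambda\lambda'$. Since $r\ge3$, it follows that $\gamma>0$ and $h$ is definite. We may take $h$ positive definite.

Transport the product by $x\mapsto h^{-1/2}xh^{-1/2}$. The new unit is $h^{-1}$, and $(Gz)_i$ is replaced by $h^{-1}(Gz)_ih^{-1}\in\gamma z_i+\mathbb Rh^{-1}$. Since $\Phi(h^{-1})\in\mathbb F_0I$, (6) follows.

*Case 3: $V_i$ is the Albert algebra.* Put $x\square y=L(x\circ y)+[L(x),L(y)]$, so that $(x\square y)^\#=y\square x$. For a primitive idempotent $c$, let $V(c,0)\subset V_i$ be the kernel of $L(c)$, a simple subalgebra. The operator $v\square c$ vanishes on $V(c,0)$ and sends $c$ to $v\circ c$. We use two facts about the automorphism group $F_4$ [17].

- A derivation vanishing on $V(c,0)$ is zero, since the stabilizer $\mathfrak{spin}(9)$ of $c$ acts faithfully there.
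- Every derivation annihilates some Jordan frame, since the stabilizer ${\rm Spin}(8)$ of a frame contains a maximal torus.

By the first fact, an element $N\in\mathfrak g(K_i)$ with $N^\#V(c,0)=0$ is determined by $N^\#c$. Indeed, if also $N^\#c=0$, then $N^\#e_i=0$, so $N^\#$ is a derivation and must vanish.

By Lemma 3.3(b), $X_c^\#$ is a scalar $\kappa(c)\le0$ on $V(c,0)$. Put $N_c=X_c-\kappa(c)I$. By Lemma 2.1, $N_c^\#c$ is trace-orthogonal to $V(c,0)$, so it equals $v_c\circ c$ for some $v_c$. Hence $N_c=c\square v_c$.

Write $X_{e_i}=L(v)+D$, with $D$ a derivation. For each frame $\{c_k\}$, with $s=\sum\kappa(c_k)$, we have
$$L(v)+D=\sum_kc_k\square v_{c_k}+sI.$$
In particular $D=\sum[L(c_k),L(v_{c_k})]$. For a frame annihilated by $D$, the operator $D$ commutes with each $L(c_k)$, so $\operatorname{tr}D^2=0$. Thus $D=0$.

For a member $c$ of an arbitrary frame, we now get $N_c^\#c=(v-se_i)\circ c$. Therefore $X_c=c\square v-sL(c)+\kappa(c)I$. As after (9), $s$ is independent of the frame, and
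$$X_z=z\square u+\kappa(z)I\qquad(z\in V_i),$$
where $u=v-se_i$, and $\kappa$ is linear and nonpositive on $K_i$. By Lemma 3.3(c), $z\circ u\in\operatorname{ri}K_i$ for some $z\in K_i$. Pairing with the spectral idempotents of $u$ shows that $u\in\operatorname{ri}K_i$.

The product $(z,x)\mapsto(z\square u)x$ is the transport of $\circ$ by the quadratic representation of $u^{-1/2}$. Adopt this product, so that $X_z=L(z)+\kappa(z)I$. The preceding argument, applied to the new $Y$, gives $Y_w=w\square u'+\kappa'(w)I$ with $u'\in\operatorname{ri}K_i$.

As $z$ ranges over $V_i$, so does $w=(Gz)_i$. The skew part of (5) therefore gives $[L(w),L(u')]=0$ for all $w\in V_i$. Hence $u'=\gamma_i^{-1}e_i$ with $\gamma_i>0$. Applying (5) to $e_i$ proves (6). □

### 3.3 The classification

**Definition 3.2** Let $\Omega\subset\mathbb R^n$ be a symmetric cone, with a Jordan product and center $\mathcal Z=\operatorname{span}\{e_1,\dots,e_m\}$ as in Sect. 2. Let $A$ be invertible, with $A\mathcal Z=\mathcal Z$ and $A=I$ on $\mathcal Z^\perp$. We call $K=A^{-1}\Omega$ a *central scaling* of $\Omega$, with *Gram matrix* $\Gamma=[\langle A^{-1}e_i,A^{-1}e_j\rangle]$.

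For such a cone, $K^*=A^T\Omega$. The map $H=A^{-T}A^{-1}$ is the identity on $\mathcal Z^\perp$. Its matrix on $\mathcal Z$ in the basis $\{e_i\}$ is $\Delta^{-1}\Gamma$, where $\Delta=\operatorname{diag}(\|e_i\|^2)$.

Suppose that $M$ and $M\Gamma$ are M-matrices. Choose $\beta$ at least as large as every diagonal entry of $M\Delta$ and $M\Gamma$. Let $S'$ have matrix $M\Delta$ on $\mathcal Z$ and equal $\beta I$ on $\mathcal Z^\perp$. Put $S=S'H$, and define
$$x\bullet y=A^{-1}S'^T(Ax\circ A^{-T}y).\tag{11}$$

**Lemma 3.4** *The product (11) is admissible. The vector $d=A^{-1}S^{-1}e$ satisfies*
$$\langle x\bullet y,d\rangle=\langle x,y\rangle,\qquad\langle\phi_{\rm NR}(x,y),d\rangle\ge0\qquad(x\in K,\ y\in K^*).\tag{12}$$

*Proof* Property (P3) follows from the same property of $\circ$. The equality in (12) follows from $S'A^{-T}d=e$.

The maps $\beta I-S$ and $\beta I-S'$ vanish on $\mathcal Z^\perp$ and have nonnegative matrices on $\mathcal Z$. Hence they send $\Omega$ into $\Omega\cap\mathcal Z$. For $(a,b)\in\mathcal C$, put $\hat a=Aa$ and $\hat b=A^{-T}b$. Since $\hat a\circ\hat b=0$, both $\hat a\circ S'\hat b$ and $\hat b\circ S\hat a$ lie in $-\Omega$. Also
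$$\langle a\bullet y,b\rangle=\langle A^{-T}y,\hat a\circ S'\hat b\rangle,\qquad\langle x\bullet b,a\rangle=\langle Ax,\hat b\circ S\hat a\rangle.\tag{13}$$
Lemma 3.1 now gives (P2).

For the inequality in (12), we adapt the $n$-step vector argument of [12]. Let $a=(x-y)_+$ and $b=(x-y)_-$. Take a common Jordan frame $\{c_k\}$ of $\hat a$ and $\hat b$, and let $\mathcal I$ be the support of $\hat a$. The span of the frame contains $\mathcal Z$, so it is invariant under $S$ and $S'$. In this basis, let $N$ have columns $Sc_k$ for $k\in\mathcal I$ and $S'c_k$ for $k\notin\mathcal I$. Its off-diagonal entries are nonpositive.

Since $\Gamma$ is positive definite, it maps some positive vector to a positive vector. Thus there is $f\in\mathcal Z$ with $f,Hf\in\operatorname{int}\Omega$. The vector $v=S'^{-T}f\in\mathcal Z$ lies in $\operatorname{int}\Omega$, because $(M\Delta)^{-1}\ge0$. Moreover,
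$$\langle v,Sc_k\rangle=\langle Hf,c_k\rangle>0,\qquad\langle v,S'c_k\rangle=\langle f,c_k\rangle>0.$$
Hence $N^T$, and so $N$, is an M-matrix.

Put $s=N^{-1}(1,\dots,1)^T\ge0$. Applying $S'A^{-T}$ shows that $d=a'+b'$, where
$$a'=\sum_{k\in\mathcal I}s_kA^{-1}c_k\in K,\qquad b'=\sum_{k\notin\mathcal I}s_kA^Tc_k\in K^*.$$
Since $\langle a',b\rangle=\langle a,b'\rangle=0$,
$$\langle\phi_{\rm NR}(x,y),d\rangle=\langle y-b,a'\rangle+\langle x-a,b'\rangle\ge0.$$

Finally, if $\phi_p(x,y)=0$, then (P2) gives $x\in K$ and $y\in K^*$, and (12) gives $\langle x,y\rangle=0$. The converse follows from (P3). Thus (P1) holds. □

**Theorem 3.1** *A proper cone has an admissible product if and only if it can be written as a central scaling of a symmetric cone with a hidden Minkowski Gram matrix.*

*Proof* "$\Longleftarrow$" This is Lemma 3.4.

"$\Longrightarrow$" Use the Jordan products of Proposition 3.2. Let $V^0$ be the sum of the trace-zero subspaces of the $V_i$, and let $G_0=\bigoplus\gamma_iI$. By (6) and self-adjointness, $G=G_0$ on $V^0$. Hence $G\mathcal Z=\mathcal Z$ and $V^0=\mathcal Z^\perp$.

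We can therefore choose $A$, preserving $\mathcal Z$ and equal to $I$ on $V^0$, with $\langle Ax,Ay\rangle=(G_0x,y)$. With the transported product, $\Omega=AK$ is symmetric. Thus $K$ is a central scaling with Gram matrix $\Gamma=[\langle e_i,e_j\rangle]$.

Let $Sz=X_ze$ and $S'w=Y_we$. Since $Xe=X^\#e$ for all $X\in\mathfrak g$, we have $S=S'G$. By (6) and Lemma 3.3(b), $S$ preserves $\mathcal Z$, and hence so does $S'$. By Lemma 3.3(a), their matrices $N,N'$ in the basis $\{e_i\}$ are M-matrices.

The matrix of $G|_{\mathcal Z}$ is $\operatorname{diag}(1/r_i)\Gamma$, where $r_i=(e_i,e_i)$. So $M=N'\operatorname{diag}(1/r_i)$ and $M\Gamma=N$ are M-matrices. □

**Corollary 3.1** *An indecomposable proper cone has an admissible product if and only if it equals $A^{-1}\Omega$, where $\Omega$ is an irreducible symmetric cone, $Ae=(\tan\theta)e$ for some $\theta\in(0,\pi/2)$, and $A=I$ on $e^\perp$. In that case one may take*
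$$x\bullet y=B(Ax\circ A^{-1}y),\qquad Be=e,\quad B|_{e^\perp}=\beta I,\quad\beta\ge\max\{\tan\theta,\cot\theta\}.\tag{14}$$

*Proof* Here $m=1$, so the condition on $\Gamma$ is automatic, and $A$ can be chosen positive on $\mathcal Z$ in the preceding proof. Take $M\Delta=\tan\theta$, which gives $M\Gamma=\cot\theta$. □

**Remark 3.1** Thus nonhomogeneous cones, the Vinberg cone and noncircular elliptic cones have no admissible product. For the semidefinite cone of order $r$, Corollary 3.1 gives the cones $\{x\mid x+\delta(\operatorname{tr}x)I\succeq0\}$ with $\delta>-1/r$. Cones of this form also occur in conformal geometry [5].

**Remark 3.2** The product (2) is (14) with the least permitted $\beta$. By (13), this bound on $\beta$ is necessary for (P2) when the rank is at least two. The variant proposed in [9, Remark 3.2] has $\beta=\min\{\tan\theta,\cot\theta\}$, so it violates (P2) unless $\theta=\pi/4$.

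## 4 Merit functions with bounded level sets

We show that (P4) is governed by two angle conditions.

- **(A1)** $K\subset K^*$.
- **(A2)** $\langle b,v\rangle\ge0$ whenever $b,v\in K^*$ are orthogonal to the same nonzero $a\in K$.

**Lemma 4.1** *Suppose that a bilinear product vanishes on $\mathcal C$, and that (A1) or (A2) fails. Then there is a monotone, strictly feasible, affine map $F$ such that $\phi_p(x,F(x))$ is constant along a half-line.*

*Proof* *Case 1: (A1) fails.* Take $a,v\in K$ with $\langle a,v\rangle<0$. Choose $\bar y\in\operatorname{int}K^*$ so that $h=\bar y+v$ is orthogonal to $a$. Since $\langle h,v\rangle>0$, there is $\bar x\in\operatorname{int}K$ with $\langle h,\bar x\rangle=1$.

The map $F(x)=\langle h,x\rangle h-v$ is monotone, with $F(\bar x)=\bar y$ and $F(ta)=-v$. As $(-v)^+=0$, we have $\phi_p(ta,F(ta))=-v$ for all $t\ge0$.

*Case 2: (A2) fails for $a,b,v$.* Choose $\bar x\in\operatorname{int}K$ so small that $h=\bar x+v$ satisfies $\langle h,b\rangle<0$. Then $a$ and $h$ are independent. Choose $\bar y\in K\cap\operatorname{int}K^*$ with $\langle a,\bar y\rangle=-\langle h,b\rangle$.

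Let $P$ be the orthogonal projection onto $\operatorname{span}\{a,h\}$. Define $T_0$ by $T_0a=b$, $T_0h=\bar y$ and $T_0=T_0P$. Then
$$\langle T_0(sa+th),sa+th\rangle=t^2\langle\bar y,h\rangle\ge0.$$
The map $T=T_0-T_0^T(I-P)$ satisfies $\langle Tx,x\rangle=\langle T_0Px,Px\rangle\ge0$. Thus $F(x)=T(x+v)$ is monotone, with $F(\bar x)=\bar y$ and $F(ta-v)=tb$.

For $t\ge0$ we have $(ta-v)_+=(ta-v-tb)_+=ta$. Since $a\bullet b=0$, it follows that $\phi_p(ta-v,tb)=-v$. □

**Lemma 4.2** *If (A1) and (A2) hold, then the product (11) satisfies (P4).*

*Proof* Suppose that $\phi_p(x,y)$ stays bounded along a sequence with $y=F(x)$ and $\|x\|\to\infty$. We suppress the sequence index. By (P2), $x_-$ and $y^-$ are bounded. Since $\phi_{\rm NR}$ is Lipschitz, (12) gives
$$0\le p\langle x_+,y^+\rangle\le\langle\phi_p(x,y),d\rangle+O(1)=O(1).$$
By (A1), $\langle x_+,y^-\rangle\ge0$. Expanding $\langle x,y\rangle$ therefore gives $\langle x,y\rangle\le-\langle x_-,y^+\rangle+O(1)$.

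Monotonicity gives $\langle x,y\rangle\ge\langle x,F(\bar x)\rangle+\langle\bar x,y\rangle-\langle\bar x,F(\bar x)\rangle$. By strict feasibility, there is thus $\delta>0$ such that
$$-\langle x_-,y^+\rangle\ge\delta(\|x_+\|+\|y^+\|)-O(1).$$
Since $\|x_+\|\to\infty$, this forces $\|y^+\|\to\infty$. Along a subsequence, $x_+/\|x_+\|\to a$, $y^+/\|y^+\|\to b$ and $x_-\to v$. Then $\langle a,b\rangle=\langle a,v\rangle=0$ and $\langle b,v\rangle\le-\delta$, contrary to (A2). □

**Theorem 4.1** *Let $K$ be a proper cone and $p>0$. The following are equivalent.*

(a) *Some bilinear product satisfies (P1), (P2) and (P4).*

(b) *Some bilinear product satisfies (P1)–(P4).*

(c) *$K$ is symmetric, or is an orthogonal image of $\mathcal L_\theta$ with $\theta<\pi/4$.*

*Proof* (a)⇒(b). By (P1), the product vanishes on $\mathcal C$. Suppose that $x\bullet y=0$ for some $x\in K$ and $y\in K^*$ with $\langle x,y\rangle>0$. Choose $\bar y\in\operatorname{int}K^*$ so small that $h=y-\bar y$ satisfies $\langle h,x\rangle>0$.

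Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $F(u)=\bar y+g(\langle h,u\rangle)h$ is monotone and strictly feasible. For large $t$,
$$\|\phi_p(tx,F(tx))\|=\|tx-(tx-y)_+\|\le\|y\|,$$
which contradicts (P4). Hence (P3) holds.

(b)⇒(c). By Theorem 3.1, $K=A^{-1}\Omega$ is a central scaling. By Lemma 4.1, (A1) and (A2) hold. If $\Omega$ has rank one, $K$ is a half-line. If it has rank two, $K$ is a planar wedge or is described by Corollary 3.1. In both cases $K$ is circular, and (A1) gives $\theta\le\pi/4$.

Suppose that the rank is at least three, and take any Jordan frame $\{c_k\}$. Its span is invariant under $H=A^{-T}A^{-1}$. Conditions (A1) and (A2) give, respectively,
$$\langle Hc_k,c_l\rangle=\langle A^{-1}c_k,A^{-1}c_l\rangle\ge0,\qquad\langle H^{-1}c_k,c_l\rangle=\langle A^Tc_k,A^Tc_l\rangle\ge0.$$
For the second inequality, take $a=A^{-1}c_j$ with $j\ne k,l$.

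In this orthogonal basis, $H$ and $H^{-1}$ have nonnegative matrices with positive diagonals. Their product is $I$, so both are diagonal. The frame was arbitrary, hence $H\Omega=\Omega$ and
$$K^*=A^T\Omega=A^TH\Omega=K.$$
Being homogeneous, $K$ is symmetric.

(c)⇒(a). All these cones are central scalings with hidden Minkowski Gram matrix. For a symmetric cone, take $A=I$. For a circular cone with $n\ge3$, use Corollary 3.1. For an acute planar wedge, take $M=\Gamma^{-1}$.

Condition (A1) holds in each case. Condition (A2) is immediate for a self-dual cone. It holds for a circular cone because $K^*\cap a^\perp$ is at most a ray. Lemmas 3.4 and 4.2 complete the proof. □

**Remark 4.1** For $\tau=\tan\theta>1$, put
$$h=(\tau^2,-\tau,0,\dots,0),\qquad v=(1,-\tau,0,\dots,0),\qquad F(x)=\langle h,x\rangle h-v.$$
This map is monotone, and $\bar x=(\tau^{-2},0,\dots,0)$ is strictly feasible for $\mathcal L_\theta$. Yet $\phi_p(x,F(x))=-v$ on the whole ray through $(1,\tau,0,\dots,0)$.

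Hence [9, Theorem 4.1] and the second assertion of [9, Lemma 4.1] fail for every $\theta>\pi/4$. The first assertion of that lemma is not affected. For $\theta\le\pi/4$, Lemma 4.2 confirms the theorem.

## 5 Conclusion and future direction

We have classified the proper cones on which a bilinear penalty has the properties asserted in [9]. Properties (P1)–(P3) can be achieved exactly on central scalings of symmetric cones with hidden Minkowski Gram matrix, and (11) gives an explicit product. Once bounded level sets are also required, the circular cones with $\theta<\pi/4$ are the only nonsymmetric cones that remain.

Our proof of necessity uses both bilinearity and the constant one in (P2). We do not know which cones occur if (P2) is only required up to a positive factor.
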